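# The Trade-off between Task Retrieval and Task Learning in Bayes-Optimal In-context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained predictor can use a prompt to recall a nearby pretrained task (task retrieval) or to fit the demonstrated task (task learning). Upper bounds for both modes are known for Gaussian mixture task priors. We determine how far they can be improved by changing the prior. We study Bayes-optimal linear regression in fixed dimension $d$, with noisy pretraining labels, noiseless prompts, at least two pretrained tasks, and worst-case risks over bounded, full-dimensional sets of test tasks. The prior may be any square-integrable distribution whose input means lie inside the tested range. We prove that a small retrieval risk $\varepsilon$ at a prompt length $n\ge d$ forces a learning risk of order at least

$$\frac{n^2}{k^2}+\frac1k\log\Big(1+\frac{n}{k\sqrt\varepsilon}\Big)$$

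at every length $k\ge Cn$. When $n\ge C\log(1/\varepsilon)$, which is necessary up to the constant, one explicit prior attains this order at all these lengths. Hence the best such prior that retrieves with risk $\varepsilon$ needs $\Theta(\varepsilon^{-3/4}\sqrt{\log(1/\varepsilon)})$ examples to learn with risk $\varepsilon$. The Gaussian mixtures of the earlier analysis need $\Omega(1/\varepsilon)$. An example shows that the condition on input means cannot be dropped.

## 1 INTRODUCTION

In-context learning (ICL) has two modes (Pan et al., 2023). When the demonstrations come from a slightly distorted version of a familiar task, a predictor may answer according to the familiar task, which is *task retrieval*. It may instead follow the distortion, which is *task learning*.

*A Theoretical Analysis of In-context Task Retrieval and Learning* (Anonymous), which we call the source paper, explains both modes with one model; see also Lin & Lee (2024). Its prior is a Gaussian mixture centered at a few *clean tasks*, with relative component variance $\delta_w$. Its retrieval bound at length $n$ contains a term of order $(n\delta_w)^2$, and its learning bound at a large length $k$ has order $(k\delta_w)^{-2}$. Tuning $\delta_w$ for retrieval risk $\varepsilon$ therefore gives a learning bound of order $n^2/(\varepsilon k^2)$.

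This conflict does not come from a lack of information. The test labels are noiseless, so an unconstrained predictor could retrieve at length $n$ and solve for the task exactly afterwards. A Bayes-optimal predictor, however, must use the same prior at every length. We ask how much of the conflict is forced by this requirement and how much is due to the Gaussian components.

Our contributions hold in fixed dimension, for small $\varepsilon$, and for the worst-case risks of Sec. 3.3.

- We prove a lower bound on the learning curve of every prior that retrieves and whose input means lie inside the tested range (Theorem 3). No such prior improves on the rate $k^{-2}$.
- We construct one prior that matches the bound up to constants at all lengths $k\ge Cn$ (Theorem 4).
- We show that the Gaussian mixture family is far from optimal (Theorem 5 and Corollary 6). Given retrieval risk $\varepsilon$, it needs $\Omega(\varepsilon^{-1/2})$ examples to reach a small constant learning risk. The optimum is $\Theta(\log(1/\varepsilon))$.
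- We show that, without the condition on input means, a prior can switch modes within one example (Proposition 7).

All proofs are in the appendices.

## 2 RELATED WORK

**Retrieval and Learning** The source paper and Lin & Lee (2024) are the closest work. They derive the Gaussian mixture posterior, separate component re-weighting from component shifting, and prove upper bounds. We use their data model and this decomposition. He et al. (2024) study examples that contradict pretraining in a Gaussian classification model. Agarwal et al. (2024) observe that long prompts can override pretraining biases. These works do not optimize over priors.

**Bayesian ICL with General Priors** The Bayesian account of ICL is due to Xie et al. (2022). Wakayama & Suzuki (2025) prove exponentially fast identification of the task type. Azizian & Hasan (2026) show that heavy-tailed priors help task selection but harm generalization from finitely many pretraining tasks. Our trade-off is between two prompt lengths, and it persists with unlimited pretraining data. Falck et al. (2024) use the martingale property of Bayesian predictions to test language models. The same property underlies our lower bound.

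**Shrinkage Estimation** Bickel (1983) and Brown & Low (1996) bound the price that any estimator pays for doing well at one point, with noisy data and one sample size. Bounds valid for all estimators cannot give our result, since unconstrained predictors escape it. Our construction combines two known ideas. Exponential tails give bounded shrinkage (Pericchi & Smith, 1992), and a narrow peak with polynomial tails gives thresholding (Carvalho et al., 2010; Song, 2020). Our component is a multivariate, exponentially tempered form of the generalized double Pareto density of Armagan et al. (2013). To our knowledge, the two-length lower bound and its matching upper bound are new.

## 3 PRETRAINING, PROMPTS, AND RISKS

### 3.1 GENERATIVE MODELS

Fix $d\ge1$, $H\ge1$, and $\sigma_x,\sigma_y,\tau_x>0$. Fix $M\ge2$ clean tasks $(\mu_\beta,w_\beta)\in\mathbb R^d\times\mathbb R^d$, with $\|\mu_\beta\|=\|w_\beta\|=1$ and distinct $w_\beta$.

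**Assumption 1** (Pretraining Data). *A task $(\mu,w)$ is drawn from a prior $\Pi$ with finite second moments. Given the task, examples are independent, with $x\sim\mathcal N(\mu,\sigma_x^2I)$ and $y\mid x\sim\mathcal N(\langle w,x\rangle,\sigma_y^2)$.*

**Assumption 2** (Test Prompts). *The inputs $x_1,\dots,x_{k+1}$ are independent $\mathcal N(\mu^*,\tau_x^2I)$ vectors, and $y_i=\langle w^*,x_i\rangle$. The test task $(\mu^*,w^*)$ belongs to*
$$\mathcal T=\{\|\mu^*\|\le H+1,\ \|w^*\|\le2\}.$$

We call $\Pi$ **covered** if $\|\mu\|\le H$ almost surely. This places no restriction on $w$ or on its dependence on $\mu$.

The source paper normalizes test tasks to unit norm. We let them fill a ball, and our lower bounds use this. Our upper bound applies in particular to unit-norm tasks.

### 3.2 THE BAYES-OPTIMAL PREDICTOR

Write $\mathcal S_k\oplus x_{k+1}$ for a prompt with $k$ labeled examples and a query. At each length, the squared pretraining loss is minimized by
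$$\mathcal F^*(\mathcal S_k\oplus x_{k+1})=\langle x_{k+1},\tilde w\rangle,\qquad \tilde w=\mathbb E_\Pi[w\mid\mathcal S_k\oplus x_{k+1}].$$

### 3.3 THE TWO RISKS

The discrepancy between a test task and clean task $\beta$ is
$$D_\beta(\mu^*,w^*)=\frac{\|\mu^*-\mu_\beta\|^2}{2\sigma_x^2}+\frac{\mathbb E\langle x_1,w^*-w_\beta\rangle^2}{2\sigma_y^2}.$$
Fix a margin $0<\gamma<\min_{\alpha\ne\beta}D_\beta(\mu_\alpha,w_\alpha)$. The tasks that should retrieve $\alpha$ form the set
$$\mathcal T_\alpha=\{(\mu^*,w^*)\in\mathcal T: D_\beta-D_\alpha\ge\gamma\text{ for all }\beta\ne\alpha\}.$$
For small enough $\gamma$, this includes the tasks allowed by Assumption 5(a) of the source paper. By continuity, there is $\rho\in(0,1]$ such that $(\mu_\alpha,w_\alpha+v)\in\mathcal T_\alpha$ whenever $\|v\|\le\rho$.

The **retrieval risk** and the **learning risk** are
$$R_k=\max_\alpha\sup_{\mathcal T_\alpha}\mathbb E\langle x_{k+1},\tilde w-w_\alpha\rangle^2,\qquad L_k=\sup_{\mathcal T}\mathbb E\langle x_{k+1},\tilde w-w^*\rangle^2.$$

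Throughout, $c,C>0$ and $\varepsilon_0\in(0,1/2]$ depend only on $d,H,\sigma_x,\sigma_y,\tau_x,\gamma$ and the clean tasks. They never depend on $\Pi,n,k$ or $\varepsilon$. The values of $c,C$ may change between occurrences.

## 4 ANALYSIS OF THE POSTERIOR

### 4.1 POSTERIOR FOR AN ARBITRARY PRIOR

Fix $\alpha$, and put $u=w-w_\alpha$ and $v=w^*-w_\alpha$. Let $\Pi_\alpha[j,z,A,\theta]$ be the law of $(\mu,u)$ whose density with respect to the prior is proportional to
$$\exp\Big(-\frac{j\|\mu-z\|^2}{2\sigma_x^2}-\frac12\|u\|_A^2+\langle\theta,u\rangle\Big),\qquad \|u\|_A^2=u^\top Au.$$
By Bayes' rule, the posterior after a test prompt is
$$\Pi_\alpha[k+1,z,A,Av],\qquad z=\frac1{k+1}\sum_{i\le k+1}x_i,\quad A=\frac1{\sigma_y^2}\sum_{i\le k}x_ix_i^\top.\tag{1}$$

### 4.2 WHAT RETRIEVAL FORCES

Retrieval requires the posterior mean to move by only about $\sqrt\varepsilon$ while $\theta$ moves by about $n$. The derivative of the mean in $\theta$ is the posterior covariance, so some posterior must be concentrated.

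**Lemma 1.** *Let $\Pi$ be covered, $n\ge d$, and $R_n\le\varepsilon$. For each $\alpha$ there is $\nu=\Pi_\alpha[n,z_0,A_0,\theta_0]$ with*
$$\|z_0\|\le\tfrac54,\qquad 0\prec A_0\preceq CnI,\qquad cn\le\|\theta_0\|\le Cn,$$
$$\mathbb E_\nu\|u\|^2\le s^2:=C_1(\varepsilon+\sqrt\varepsilon/n),$$
*where $C_1\ge1$ is a constant. If also $\varepsilon\le\varepsilon_0$, then $n\ge c\log(1/\varepsilon)$.*

The proof is in Appendix B.

### 4.3 COMPONENT SHIFTING WITH A NON-GAUSSIAN COMPONENT

For $\lambda\ge1$ and $0<s_*\le1/\lambda$, define a probability density on $\mathbb R^d$ by
$$h(u)\propto(s_*+\|u\|)^{-(d+3)}e^{-\lambda\|u\|}.\tag{2}$$
The width $s_*$ controls the accuracy of retrieval, and the rate $\lambda$ controls how long it lasts.

**Lemma 2.** *Let $A\succ0$ have smallest eigenvalue $a$. Let $\bar u$ be the mean of the density $P(u)\propto h(u)e^{-\|u-v\|_A^2/2}$. With constants depending only on $d$:*

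*(a) $\|\bar u-v\|^2\le CF(a)$, where $F(a)=\dfrac{\lambda^2}{a^2}+\dfrac1a\log\Big(1+\dfrac1{as_*^2}\Big)$.*

*(b) If $\|v\|\le3$ and $\|A\|\le\lambda/3$, then $\|\bar u\|\le C\lambda s_*^2$ and $J:=\mathbb E_h\,e^{\langle Av,u\rangle-\|u\|_A^2/2}\in[c,C]$.*

*(c) If $\|v\|\le3$, then $\|\bar u\|\le C(1+\|A\|/\lambda)$.*

The proof is in Appendix C.

## 5 MATCHING RISK BOUNDS FOR THE TWO MODES

### 5.1 THE OPTIMAL LEARNING CURVE

Define
$$\Phi_{n,\varepsilon}(k)=\frac{n^2}{k^2}+\frac1k\log\Big(1+\frac n{k\sqrt\varepsilon}\Big).$$

**Theorem 3.** *Let $0<\varepsilon\le\varepsilon_0$ and $n\ge d$. If a covered prior has $R_n\le\varepsilon$, then $n\ge c\log(1/\varepsilon)$ and*
$$L_k\ge c\,\Phi_{n,\varepsilon}(k)\qquad\text{for all }k\ge Cn.$$

**Theorem 4.** *There are constants $C_2,c_2>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge C\log(1/\varepsilon)$. In (2), set*
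$$\lambda=C_2n,\qquad s_*=\min\{1/\lambda,\ (c_2\sqrt\varepsilon/\lambda)^{1/2}\}.$$
*Let $\Pi$ be the law of $(\mu_\beta,w_\beta+u)$, where $\beta$ is uniform and $u\sim h$ is independent of $\beta$. This prior is covered, and*
$$R_j\le\varepsilon\quad\text{for }C\log(1/\varepsilon)\le j\le n,\qquad L_k\le C\,\Phi_{n,\varepsilon}(k)\quad\text{for all }k\ge n.$$

See Appendices D and E for the proofs. The first term of $\Phi$ is the cost of still retrieving at length $n$, and the second is the cost of retrieving accurately. For $Cn\le k\le n/\sqrt\varepsilon$, the learning risk is at least $c/k$ even though the labels are noiseless.

### 5.2 COMPARISON WITH GAUSSIAN MIXTURES

A *Gaussian mixture* means a prior from the family of the source paper,
$$\sum_\beta\pi_\beta\,\mathcal N(\mu_\beta,\sigma_\mu^2I)\otimes\mathcal N(w_\beta,\sigma_w^2I),$$
with any weights and any $\sigma_\mu\ge0$, $\sigma_w>0$. Such a prior is not covered when $\sigma_\mu>0$, but it obeys a stronger lower bound.

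**Theorem 5.** *Let $0<\varepsilon\le\varepsilon_0$ and $n\ge d$. If a Gaussian mixture has $R_n\le\varepsilon$, then for all $k\ge1$,*
$$L_k\ge c\min\{1,\ n^2/(\varepsilon k^2)\}.$$

A finer analysis of that family therefore cannot remove the loss described in Sec. 1.

Table 1: Learning risk subject to $R_n\le\varepsilon$, for $C\log(1/\varepsilon)\le n\le\varepsilon^{-1/2}$.

| Prompt length | Gaussian mixtures | Best covered prior |
|---|---|---|
| $Cn\le k\le n/\sqrt\varepsilon$ | $\Omega(1)$ | $\Theta\big(\frac{n^2}{k^2}+\frac1k\log\frac{2n}{k\sqrt\varepsilon}\big)$ |
| $k\ge n/\sqrt\varepsilon$ | $\Omega\big(\frac{n^2}{\varepsilon k^2}\big)$ | $\Theta\big(\frac{n}{\sqrt\varepsilon\,k^2}\big)$ |

Call a prior *$\varepsilon$-retrieving* if $R_n\le\varepsilon$ for some $n\ge d$. Let $K_\Pi(\eta)$ be the least $K$ such that $L_k\le\eta$ for all $k\ge K$.

**Corollary 6.** *Fix a sufficiently small constant $\eta>0$. As $\varepsilon\to0$, the minima over $\varepsilon$-retrieving covered priors satisfy*
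$$\min_\Pi K_\Pi(\eta)=\Theta(\log(1/\varepsilon)),\qquad \min_\Pi K_\Pi(\varepsilon)=\Theta\big(\varepsilon^{-3/4}\sqrt{\log(1/\varepsilon)}\big).$$
*Every $\varepsilon$-retrieving Gaussian mixture has $K_\Pi(\eta)=\Omega(\varepsilon^{-1/2})$ and $K_\Pi(\varepsilon)=\Omega(\varepsilon^{-1})$.*

Both results are proved in Appendix F.

## 6 INPUTS AS A CLOCK

Suppose the components responsible for retrieval have input means far outside the tested range. Each test input then lowers their posterior log-odds by a large, nearly fixed amount. In effect, the posterior counts examples.

**Proposition 7.** *For all $k>n\ge d$ and $\eta>0$, there is a prior, not covered, with $R_n\le Ce^{-cn}$ and $L_k\le\eta$.*

In particular, $k=n+1$ is allowed. Theorem 3 thus needs some condition on input means. The proof is in Appendix G.

## 7 CONCLUSION

For covered priors in fixed dimension, we determined up to constants the best learning curve beyond length $Cn$ that is compatible with accurate retrieval at length $n$. The rate $k^{-2}$ of the source paper is the best possible. Its coefficient can be reduced from $n^2/\varepsilon$ to order $n^2+n/\sqrt\varepsilon$, and no further.

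There are three limitations: (i) we do not optimize the dependence on dimension; (ii) the lower bounds concern worst-case tasks in a full-dimensional set, and we make no such claim for tasks confined to a sphere; and (iii) we study exact Bayes predictors with noiseless prompts, and we do not test trained Transformers.

## A PROOF TOOLS

**Donsker–Varadhan Inequality** For probability measures $P,P'$ and $f\ge0$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

**Stein's Identity** If $\xi\sim\mathcal N(0,I)$ and $f$ is smooth with compact support, then $\mathbb E[\xi f(\xi)]=\mathbb E\nabla f(\xi)$.

**Bernstein's Inequality** (Vershynin, 2018, Theorem 2.8.1) A sum of $j$ independent variables with sub-exponential norms at most $K$ deviates from its mean by $tj$ or more with probability at most $2\exp(-cj\min\{t^2/K^2,t/K\})$.

**Inverse Wishart Moment** (von Rosen, 1988) The centered scatter matrix $W$ of $k$ independent $\mathcal N(\mu^*,\tau_x^2I)$ vectors is Wishart with $k-1$ degrees of freedom. For $k\ge d+5$,
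$$\mathbb E\operatorname{tr}W^{-2}=\frac{d(k-2)}{\tau_x^4(k-d-1)(k-d-2)(k-d-4)}\le\frac C{k^2}.$$

## B PROOF OF LEMMA 1

### B.1 CHOOSING A PROMPT

This step holds for every prior with $R_n\le\varepsilon$, covered or not.

Take $\mu^*=\mu_\alpha$. Let $z_0$ be the mean of the first $n$ inputs, and let $A_0=\sigma_y^{-2}\sum_{i\le n}x_ix_i^\top$. The probability that $\|z_0-\mu_\alpha\|\le1/4$ is bounded below uniformly in $n$. The matrices $A_0/n$, $n\ge d$, are almost surely positive definite and converge to a positive definite matrix. Hence there are constants $a_1,a_2>0$ such that, with probability at least $c$,
$$\|z_0\|\le5/4,\qquad a_1nI\preceq A_0\preceq a_2nI.\tag{3}$$

Let $g(\theta,x)$ be the mean of $\langle x,u\rangle$ under the probability measure proportional to $e^{-\|x-\mu\|^2/(2\sigma_x^2)}\Pi_\alpha[n,z_0,A_0,\theta]$. The retrieval error on task $(\mu_\alpha,w_\alpha+v)$ is $g(A_0v,x_{n+1})$. Its second moment is at most $\varepsilon$ whenever $\|v\|\le\rho$.

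Put $b=a_1\rho n/3$. Integrate over $\|v\|\le\rho$ and substitute $\theta=A_0v$. On (3), the image contains the ball of radius $3b$, and $\det A_0\le Cn^d$. The query density is at least $c$ on the unit ball. So some realization of the first $n$ inputs satisfies (3) and
$$\int_{\|x\|\le1}\int_{\|\theta\|\le3b}g(\theta,x)^2\,d\theta\,dx\le Cn^d\varepsilon.$$
Fix it. Averaging over the shell $b\le\|\theta_0\|\le2b$, whose volume is at least $cn^d$, gives a point $\theta_0$ of the shell with
$$\int_{\|x\|\le1}f(x)^2dx\le C\varepsilon,\qquad f(x)=|g(\theta_0+bx,x)|+|g(\theta_0-bx,x)|.\tag{4}$$
Set $\nu=\Pi_\alpha[n,z_0,A_0,\theta_0]$.

### B.2 THE SECOND MOMENT

Let $\nu_x\propto e^{-\|x-\mu\|^2/(2\sigma_x^2)}\nu$ and $\Lambda_x(t)=\log\mathbb E_{\nu_x}e^{t\langle x,u\rangle}$. This function is finite because $A_0\succ0$. It is convex, vanishes at zero, and has derivative $g(\theta_0+tx,x)$. Thus $\Lambda_x(\pm b)\le bf(x)$.

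Write $V=\mathbb E_{\nu_x}\langle x,u\rangle^2$. Since $t\mapsto\cosh\sqrt t$ is convex,
$$\cosh(b\sqrt V)\le\mathbb E_{\nu_x}\cosh(b\langle x,u\rangle)\le e^{bf(x)}.$$
The inequality $\log\cosh t\ge\min\{t^2,t\}/3$ for $t\ge0$ now gives $V\le9f(x)^2+3f(x)/b$.

For a covered prior and $\|x\|\le1$, we have $\nu_x\ge c\nu$. Integrating over the unit ball and using (4) with Cauchy–Schwarz gives $\mathbb E_\nu\|u\|^2\le C(\varepsilon+\sqrt\varepsilon/n)$.

### B.3 THE MINIMUM RETRIEVAL LENGTH

For $\beta=1,2$, let $U_\beta$ be the event $\|w-w_\beta\|<\|w_1-w_2\|/2$. Relabel so that $\Pi(U_1)\le\Pi(U_2)$, and take $\alpha=1$. For small $\varepsilon$, Markov's inequality gives $\nu(U_1)\ge1/2$ and $\nu(U_2)\le C\sqrt\varepsilon$.

On $U_1\cup U_2$ we have $\|u\|\le3$ and, almost surely, $\|\mu\|\le H$. The log-density of $\nu$ with respect to the prior therefore varies there by at most $Cn$. Hence $\nu(U_2)\ge e^{-Cn}\nu(U_1)$, and $n\ge c\log(1/\varepsilon)$ follows for $\varepsilon\le\varepsilon_0$. $\square$

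## C PROOF OF LEMMA 2

Since $\lambda s_*\le1$, the right side of (2) has integral at least $cs_*^{-3}$ over $\|u\|\le s_*$. By scaling,
$$\mathbb E_he^{\lambda\|u\|}\le C,\qquad\mathbb E_h\|u\|^2e^{\lambda\|u\|}\le Cs_*^2.\tag{5}$$

**Part (a).** Suppose first that $as_*^2\ge1$. The function $\log h$ is $(d+4)/s_*$-Lipschitz. Integration by parts gives $A(\bar u-v)=\mathbb E_P\nabla\log h$. Thus $\|\bar u-v\|^2\le C/(as_*)^2\le CF(a)$.

Now suppose $as_*^2<1$. Draw $U\sim P$ and $U'\sim P'=\mathcal N(v,A^{-1})$ independently. Since $dP/dP'=h/\mathbb E_{P'}h$, Jensen's inequality gives
$$\mathrm{KL}(P\|P')\le\mathbb E[\log h(U)-\log h(U')]\le\lambda\,\mathbb E\|U-U'\|+(d+3)\log\Big(1+\frac{\mathbb E\|U-U'\|}{s_*}\Big).$$
Put $Y=(\mathbb E\|U-v\|_A^2)^{1/2}$, so that $\mathbb E\|U-U'\|\le(Y+\sqrt d)/\sqrt a$. Apply Donsker–Varadhan to $\|u-v\|_A^2/4$, and use $\log(1+tt')\le t+\log(1+t')$ for $t,t'\ge0$:
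$$\frac{Y^2}4\le\frac d2\log2+\Big(\frac\lambda{\sqrt a}+d+3\Big)(Y+\sqrt d)+(d+3)\log\Big(1+\frac1{s_*\sqrt a}\Big).$$
Solving this quadratic inequality and using $as_*^2<1$ gives $Y^2\le CaF(a)$. Finally, $\|\bar u-v\|^2\le Y^2/a$.

**Part (b).** Here $\|Av\|\le\lambda$, so $J\le C$ by (5). Jensen's inequality and the symmetry of $h$ give $J\ge e^{-C\lambda s_*^2}\ge c$. Symmetry also gives
$$J\bar u=\mathbb E_h\big[u\,\sinh(\langle Av,u\rangle)\,e^{-\|u\|_A^2/2}\big].$$
By $|\sinh t|\le|t|e^{|t|}$ and (5), the right side has norm at most $C\lambda s_*^2$.

**Part (c).** By Jensen's inequality, $\mathrm{KL}(P\|h)\le-\log\mathbb E_he^{-\|u-v\|_A^2/2}\le C\|A\|$. Donsker–Varadhan and (5) then give $\lambda\,\mathbb E_P\|u\|\le C\|A\|+C$. $\square$

## D PROOF OF THEOREM 3

Fix $\alpha$, and take $\nu$ and $s$ from Lemma 1, which also gives $n\ge c\log(1/\varepsilon)$. By decreasing $\varepsilon_0$ and increasing the constant in $k\ge Cn$, we may assume that $s$, $1/n$ and $n/k$ are below any fixed constant.

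We extend the length-$n$ prompt behind $\nu$ with synthetic data from a task drawn from $\nu$. The resulting posterior is also the posterior after a noiseless test prompt. This lets us bound $L_k$ using Bayesian identities.

### D.1 SEPARATING THE INPUT MEAN

At length $k$, let $r_i=x_i-z$ and $\omega=(r_1,\dots,r_{k+1})$. Then $\omega$ is independent of $z$, and its law does not depend on the task. The query $x=x_{k+1}$ and the matrix $A$ are functions of $(z,\omega)$:
$$x=z+r_{k+1},\qquad\sigma_y^2A=kzz^\top-zr_{k+1}^\top-r_{k+1}z^\top+\sum_{i\le k}r_ir_i^\top.$$
The matrix $\sum_{i\le k+1}r_ir_i^\top$ is Wishart with $k$ degrees of freedom. By Chebyshev's inequality, the event
$$\Omega=\Big\{\|r_{k+1}\|\le C,\ \Big\|\sum_{i\le k}r_ir_i^\top-k\tau_x^2I\Big\|\le C\sqrt k\Big\}$$
has probability at least $0.99$. Put
$$Z=\{\|z\|\le H+\tfrac12\},\qquad G=\{z\in Z,\ \omega\in\Omega\},\qquad\Sigma(z)=(\tau_x^2I+zz^\top)/\sigma_y^2,\qquad B=A-A_0.$$
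On $G$,
$$\|x\|\le C,\qquad\|A-k\Sigma(z)\|\le C\sqrt k,\qquad ckI\preceq B\preceq A\preceq CkI.\tag{6}$$
Also $r_{k+1}\sim\mathcal N(0,\frac k{k+1}\tau_x^2I)$. So for any fixed $z$ and any fixed vector $y$,
$$\mathbb P_\omega(|\langle x,y\rangle|\ge c\|y\|)\ge0.99.\tag{7}$$

Let $\tilde u$ be the mean of $u$ under (1). The learning error is $\mathcal E(z,v,\omega)=\langle x,\tilde u-v\rangle$. Define $\kappa(y)=k^{d/2}e^{-\sqrt k\|y\|}$, whose integral depends only on $d$. We claim that for all $p\in\mathbb R^d$ and $\|v\|\le1$,
$$\int_Z\kappa(z-p)\,\mathbb E_\omega\mathcal E(z,v,\omega)^2\,dz\le CL_k.\tag{8}$$

To prove this, integrate the risk of task $(\mu^*,w_\alpha+v)$ against $\kappa(\mu^*-p)$ over $\|\mu^*\|\le H+1$. The result is at most $CL_k$. For $z\in Z$, the ball $\|\mu^*-z\|\le1/(2\sqrt k)$ lies in this domain and has volume $ck^{-d/2}$. On that ball, $\kappa(\mu^*-p)\ge c\kappa(z-p)$, and the test density of $z$ is at least $ck^{d/2}$. Exchanging the integrals proves (8).

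### D.2 THE CONTINUATION EXPERIMENT

For the rest of this appendix, $\mathbb P$ and $\mathbb E$ refer to the following experiment. Draw $(\mu,u)\sim\nu$, the residuals $\omega$, and $\zeta,\xi\sim\mathcal N(0,I)$, all independently. With $m=k+1-n$, set
$$p=\frac{nz_0+m\mu}{k+1},\qquad z=p+\frac{\sigma_x\sqrt m}{k+1}\zeta,\qquad v=A^{-1}(\theta_0+Bu+B^{1/2}\xi),$$
where $v$ is defined on $G$. Since the prior is covered, $\|p\|\le H+1/4$. Hence $\mathbb P(G)\ge0.98$.

The observation $(k+1)z-nz_0$ has conditional law $\mathcal N(m\mu,m\sigma_x^2I)$. Given also $(z,\omega)$, the observation $Av-\theta_0$ has law $\mathcal N(Bu,B)$. Multiply $\nu$ by these two likelihoods. On $G$, the conditional law of $(\mu,u)$ given $(z,v,\omega)$ is then exactly (1). Consequently,
$$\mathcal E=\mathbb E[\langle x,u-v\rangle\mid z,v,\omega],\qquad u-v=A^{-1}(A_0u-\theta_0)-A^{-1}B^{1/2}\xi.\tag{9}$$
By (6) and Lemma 1,
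$$\mathbb E[\mathbf 1_G\|v\|^2]\le C\varrho^2,\qquad\varrho^2:=s^2+n^2/k^2+1/k.\tag{10}$$

The synthetic task $v$ depends on the inputs, whereas a test task must be fixed before the inputs are drawn. The next lemma deals with this dependence.

**Lemma 8.** $\mathbb E[\mathbf 1_G\mathbf 1_{\{\|v\|\le1\}}\mathcal E^2]\le CL_k$.

*Proof.* Condition on $(\mu,u)$ and on $\omega\in\Omega$. For $z\in Z$, the joint density of $(z,v)$ is at most
$$Ck^d\exp(-ck\|z-p\|^2-ck\|t\|^2),\qquad t=v-u+B^{-1}(A_0v-\theta_0).$$
Let $\bar B=k\Sigma(p)-A_0$. Replacing $B$ by $\bar B$ in $t$ gives
$$\bar t=(I+\bar B^{-1}A_0)(v-q),\qquad q=(I+\bar B^{-1}A_0)^{-1}(u+\bar B^{-1}\theta_0),$$
where $\|\bar B^{-1}A_0\|\le1/2$. Both $p$ and $q$ depend only on $(\mu,u)$.

By (6), $\|B^{-1}-\bar B^{-1}\|\le Ck^{-1}(k^{-1/2}+\|z-p\|)$. If $\|v\|\le1$, then $\|A_0v-\theta_0\|\le Cn$, and therefore
$$\|v-q\|\le2\|\bar t\|\le2\|t\|+Ck^{-1/2}+C\|z-p\|.$$
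Gaussian tails are lighter than every exponential tail, so the density above is at most $C\kappa(z-p)\kappa(v-q)$. This bound does not involve $\omega$. Average over $\omega$, apply (8) for each $v$, and integrate over $v$ and $(\mu,u)$. $\square$

Let $\psi(z,v,\omega)$ be bounded and smooth in $v$, with bounded gradient. Suppose it vanishes off $G$ and for $\|v\|\ge1$. Put $Q=A^{-1}BA^{-1}$, whose eigenvalues on $G$ lie in $[c/k,C/k]$. Equation (9) and Stein's identity give
$$\mathbb E[\psi\mathcal E]=\mathbb E[\psi\langle x,A^{-1}(A_0u-\theta_0)\rangle]-\mathbb E\langle Qx,\nabla_v\psi\rangle.\tag{11}$$
Lemma 8 and Cauchy–Schwarz give
$$|\mathbb E[\psi\mathcal E]|\le C\sqrt{L_k\,\mathbb E\psi^2}.\tag{12}$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. By (10), $\mathbb P(G,\ \chi(v)=1)\ge0.97$.

### D.3 THE COST OF RETRIEVING AT LENGTH $n$

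Take $\psi=-\mathbf 1_G\,\chi(v)\operatorname{sign}\langle x,A^{-1}\theta_0\rangle$. On $G$, we have $\|A^{-1}-\Sigma(z)^{-1}/k\|\le Ck^{-3/2}$. Apply (7) with $y=\Sigma(z)^{-1}\theta_0$. With probability at least $0.96$, $G$ holds, $\chi(v)=1$, and $|\langle x,A^{-1}\theta_0\rangle|\ge cn/k$. Hence (11) gives
$$\mathbb E[\psi\mathcal E]\ge\frac{cn}k-\frac{Cns}k-\frac Ck\ge\frac{cn}{2k}.$$
By (12),
$$L_k\ge c\,n^2/k^2.\tag{13}$$

### D.4 THE COST OF A SMALL VARIANCE

This step is a localized Cramér–Rao argument. Take $\psi=-\mathbf 1_G\,\chi(v)\langle x,v\rangle$. By (10), $\mathbb E\psi^2\le C\varrho^2$. By (7) and (10),
$$-\mathbb E\langle Qx,\nabla_v\psi\rangle=\mathbb E\big[\mathbf 1_G\big(\chi\|x\|_Q^2+\langle x,v\rangle\langle Qx,\nabla\chi\rangle\big)\big]\ge\frac ck-\frac{C\varrho}k\ge\frac c{2k}.$$
The first term on the right of (11) has absolute value at most $C\varrho n/k$. By (13), this is at most $C\varrho\sqrt{L_k}$. With (12), we obtain $L_k\ge c/(k^2\varrho^2)$.

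If $n^2/k^2\le1/k$, this implies
$$L_k\ge\frac c{k(1+ks^2)}.\tag{14}$$
Otherwise, (14) follows directly from (13).

### D.5 THE LOGARITHMIC FACTOR

Let $\ell=\log(1/(ks^2))$, and suppose $\ell\ge\ell_0$ for a large constant $\ell_0$. We show that
$$L_k\ge c\,\ell/k.\tag{15}$$
Since $s^2\ge\sqrt\varepsilon/n$, we have $\ell\le\frac12\log(1/\varepsilon)\le Cn\le k$. Let $c_3\in(0,1)$ be a small constant, chosen before $\ell_0$. If $n^2\ge c_3^2k\ell$, then (13) gives (15).

Otherwise, keep the random $(z,\omega)$ of Sec. D.2, but take a *fixed* $v$ with $\|v\|=c_3\sqrt{\ell/k}\le1$. Put $\theta=Av-\theta_0$. On $G$, we have $\|\theta\|\le Cc_3\sqrt{k\ell}$. We choose $c_3$ so that this implies $\frac12\theta^\top B^{-1}\theta\le\ell/4$.

Let $\nu^z$ be the conditional law of $u$ given $z$. By Markov's inequality, $\mathbb E_{\nu^z}\|u\|^2\le4s^2$ with probability at least $3/4$. Suppose this event and $G$ both hold. The mean of $u$ under (1) is
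$$\tilde u=\frac{\mathbb E_{\nu^z}\big[u\,e^{\langle\theta,u\rangle-\|u\|_B^2/2}\big]}{\mathbb E_{\nu^z}\big[e^{\langle\theta,u\rangle-\|u\|_B^2/2}\big]}.$$
The exponent is at most $\ell/4$, so the numerator has norm at most $2se^{\ell/4}\le2/\sqrt k$. By Jensen's inequality, the denominator is at least
$$\exp(-2s\|\theta\|-Cks^2)\ge\exp(-C\sqrt\ell\,e^{-\ell/2}-Ce^{-\ell})\ge1/2.$$
Thus $\|\tilde u\|\le4/\sqrt k$. By (7), with probability at least $0.7$, $G$ holds and
$$|\mathcal E|\ge c\|v\|-C/\sqrt k\ge\tfrac c2\|v\|.$$
Given $\mu$, the density of $z$ is at most $C\kappa(z-p)$. So (8) gives $\mathbb E[\mathbf 1_G\mathcal E^2]\le CL_k$, which proves (15).

### D.6 COMBINING THE BOUNDS

Use (14) when $\ell<\ell_0$ and (15) otherwise. Together with (13), this gives
$$L_k\ge c\Big[\frac{n^2}{k^2}+\frac1k\log\Big(1+\frac1{ks^2}\Big)\Big].$$
If $n\sqrt\varepsilon\le1$, then $s^2\le2C_1\sqrt\varepsilon/n$, and the theorem follows. If $n\sqrt\varepsilon>1$, the second term of $\Phi_{n,\varepsilon}(k)$ is at most $n/(k^2\sqrt\varepsilon)\le n^2/k^2$, so (13) suffices. $\square$

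## E PROOF OF THEOREM 4

Consider a prompt of length $j\ge d$. Put $v_\beta=w^*-w_\beta$, so $\|v_\beta\|\le3$. Let $\bar u_\beta$ and $J_\beta$ be the quantities of Lemma 2 for $v=v_\beta$. Bayes' rule gives
$$\tilde w=\sum_\beta\tilde\pi_\beta(w_\beta+\bar u_\beta),\qquad\tilde\pi_\beta\propto J_\beta e^{-S_\beta},$$
$$S_\beta=\sum_{i\le j+1}\frac{\|x_i-\mu_\beta\|^2}{2\sigma_x^2}+\sum_{i\le j}\frac{\langle x_i,v_\beta\rangle^2}{2\sigma_y^2}.$$

### E.1 TASK RETRIEVAL

Let $j\le n$, and let the test task lie in $\mathcal T_\alpha$. For $\beta\ne\alpha$, the difference $S_\beta-S_\alpha$ has mean at least $\gamma j-C$. Both this difference and $\operatorname{tr}A$ are sums of independent terms with uniformly bounded sub-exponential norms. Choose $C_2\ge1$ large. By Bernstein's inequality, with probability at least $1-Ce^{-cj}$,
$$\operatorname{tr}A\le C_2j/3\le\lambda/3,\qquad S_\beta-S_\alpha\ge\gamma j/2\quad\text{for all }\beta\ne\alpha.\tag{16}$$
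On this event, Lemma 2(b) gives
$$\|\tilde w-w_\alpha\|\le Ce^{-\gamma j/2}+C\lambda s_*^2\le Ce^{-\gamma j/2}+Cc_2\sqrt\varepsilon.$$
By Lemma 2(c), the retrieval error is always at most $C\|x_{j+1}\|(1+\|A\|/\lambda)$ in absolute value. This has a bounded fourth moment, because $j\le\lambda$. By Cauchy–Schwarz, the complement of (16) contributes at most $Ce^{-cj}$ to the risk.

Hence $R_j\le Ce^{-cj}+Cc_2^2\varepsilon$, with constants independent of $c_2$. For small $c_2$ and $j\ge C\log(1/\varepsilon)$, this is at most $\varepsilon$.

### E.2 TASK LEARNING

Let $k\ge n$; we may assume $n\ge d+5$. Lemma 2(a) applies to every component. Thus $\|\tilde w-w^*\|^2\le CF(a)$, whatever the posterior weights are.

The function $F$ is decreasing, and $\log(1+tt')\le t\log(1+t')$ for $t\ge1$, $t'\ge0$. Therefore $F(a)\le(1+k/a)^2F(k)$. Since $\sigma_y^2A\succeq W$, the inverse Wishart moment gives $\mathbb E(1+k/a)^2\le C$. The query is independent of $a$, so $L_k\le CF(k)$.

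Finally, $s_*^{-2}\le\lambda^2+\lambda/(c_2\sqrt\varepsilon)$, and hence
$$F(k)\le\frac{2\lambda^2}{k^2}+\frac1k\log\Big(1+\frac\lambda{c_2k\sqrt\varepsilon}\Big)\le C\,\Phi_{n,\varepsilon}(k).\qquad\square$$

## F PROOFS OF THEOREM 5 AND COROLLARY 6

### F.1 GAUSSIAN MIXTURES

Apply Sec. B.1. The derivative of $g(\theta_0+tx,x)$ in $t$ is a posterior variance of $\langle x,u\rangle$. Within each component, the posterior covariance of $u$ is $(\sigma_w^{-2}I+A_0)^{-1}$. The law of total variance therefore gives
$$f(x)\ge\frac{2b\|x\|^2}{\sigma_w^{-2}+a_2n}.$$
By (4), $n\sigma_w^2/(1+a_2n\sigma_w^2)\le C\sqrt\varepsilon$. For small $\varepsilon$, this gives $\sigma_w^2\le C\sqrt\varepsilon/n$.

At length $k$, Gaussian conjugacy (Eq. 10 of the source paper) gives
$$\tilde w-w^*=(I+\sigma_w^2A)^{-1}(\bar w-w^*),\qquad\bar w=\sum_\beta\tilde\pi_\beta w_\beta,\quad\|\bar w\|\le1.$$
Take $\mu^*=0$ and $w^*=2e_1$, where $e_1$ is a unit vector. Put $y=(I+\sigma_w^2A)^{-1}x_{k+1}$. The law of $y$ is rotation invariant, so the event $\langle y,e_1\rangle\ge\frac34\|y\|$ has probability at least $c$ and is independent of $\|y\|$. On this event, $|\langle y,\bar w-w^*\rangle|\ge\|y\|/2$. By Jensen's inequality,
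$$L_k\ge c\,\mathbb E\|y\|^2\ge\frac c{(1+\sigma_w^2\,\mathbb E\operatorname{tr}A)^2}\ge c\min\Big\{1,\frac{n^2}{\varepsilon k^2}\Big\}.\qquad\square$$

### F.2 THE NUMBER OF EXAMPLES NEEDED TO LEARN

For the upper bounds, use Theorem 4 with $n=\lceil C\log(1/\varepsilon)\rceil$. For $k\ge n$, we then have both $\Phi_{n,\varepsilon}(k)\le Cn/k$ and $\Phi_{n,\varepsilon}(k)\le Cn/(k^2\sqrt\varepsilon)$. These give the two claimed orders.

For the lower bounds, let a covered prior have $R_n\le\varepsilon$. Then $n\ge n_1:=c\log(1/\varepsilon)$. Let $k_0=\lceil Cn\rceil$ be the first length to which Theorem 3 applies. Since $L_{k_0}\ge c$, both $K_\Pi(\eta)$ and $K_\Pi(\varepsilon)$ exceed $k_0$ when $\eta$ and $\varepsilon$ are small. This proves the first lower bound.

Next put $k_1=\lfloor c_4\sqrt{n_1}\,\varepsilon^{-3/4}\rfloor$ for a small constant $c_4$. If $k_1<k_0$, we already have $K_\Pi(\varepsilon)>k_1$. Otherwise, note that $k_1\ge n_1/\sqrt\varepsilon$ for small $\varepsilon$. Theorem 3 then gives
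$$L_{k_1}\ge\frac{c\,n_1}{k_1^2\sqrt\varepsilon}\ge\frac{c\,\varepsilon}{c_4^2}>\varepsilon,$$
so again $K_\Pi(\varepsilon)>k_1$.

For Gaussian mixtures, Theorem 5 gives $L_k\ge c\min\{1,1/(\varepsilon k^2)\}$, which implies both remaining claims. $\square$

## G PROOF OF PROPOSITION 7

For $t,T>0$, take
$$\Pi\propto\delta_0\otimes\mathcal N(0,T^2I)+\sum_\beta q_\beta\,\delta_{(\mu_\beta+te_1,\,w_\beta)},\qquad\log q_\beta=\frac{(n+1)t\langle e_1,\mu_\beta\rangle+(n+\frac32)t^2/2}{\sigma_x^2}.$$
Fix $T$ and $j\in\{n,k\}$, and let $t\to\infty$. At length $j$, the posterior log-odds of each atom against the Gaussian part equal
$$\frac{(n+\frac12-j)t^2}{2\sigma_x^2}+O_{\mathbb P}(t),$$
uniformly over $\mathcal T$. The total posterior weight of the atoms therefore tends in probability to $1$ at length $n$ and to $0$ at length $k$. Every component has a posterior mean of norm at most $2$, so the risks converge as well.

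At length $n$, the choice of $q_\beta$ makes the relative weights of the atoms exactly proportional to $e^{-S_\beta}$. By (16), the limiting retrieval risk is at most $Ce^{-cn}$.

At length $k$, the limiting learning error is $-\langle x_{k+1},(I+T^2A)^{-1}w^*\rangle$. We have $\sigma_y^2A\succeq W$, where $W\succ0$ almost surely because $k\ge d+1$, and the law of $W$ does not depend on the task. By dominated convergence, this learning risk tends to $0$ uniformly over $\mathcal T$ as $T\to\infty$. Choosing first $T$ and then $t$ large proves the claim. $\square$
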